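\documentclass[11pt,a4paper]{article}
\usepackage{mathtools,amssymb,amsthm,booktabs,fullpage,float,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\be}{\mathbf e}
\newcommand{\T}{\top}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Sharp Identifiability Thresholds in Softmax Mixture Models}
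\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Softmax Mixture Model (SMM) assigns probabilities to $p$ feature vectors in $\RR^L$ by mixing $K$ softmax distributions. Bing, Bunea, Niles-Weed and Wegkamp proved that SMMs are identifiable as $p\to\infty$, and left global identifiability at finite $p$ open. We determine how many feature vectors are needed.

On every design in general position, $K(L+1)+1$ points identify almost every $K$-component mixture, and this is within one of the minimum. Almost every design identifies \emph{all} $K$-component mixtures if and only if $p>(2K-1)(L+1)$. Above this threshold, maximum likelihood attains the minimax rate in the sample size with $p$ fixed. When $K$ and $L$ are powers of two, no design with $p\le(2K-1)L$ identifies all mixtures.

We then allow the competing mixing measure to be arbitrary, as in nonparametric maximum likelihood. For Gaussian features and mixing measures on a ball of radius $B$, the threshold rises to $p=\exp\{(1+o(1))B\sqrt L\}$. In contrast, we construct designs of the optimal order $KL$ that identify every $K$-component mixture among all mixing measures on $\RR^L$, for any $K$ polynomial in $L$. With a further logarithmic factor in $p$, a method of moments recovers every such mixture from its exact probabilities in time polynomial in $K$ and $L$. Neither construction needs separation of the atoms or a lower bound on the weights.
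\end{abstract}

{\em Keywords:} Finite mixture models, mixed multinomial logit, identifiability, method of moments, nonparametric maximum likelihood, experimental design.

\section{Introduction}

\subsection{The softmax mixture model}

Fix a \emph{design} $\cX=\{x_1,\ldots,x_p\}\subset\RR^L$ of known feature vectors. For $\theta\in\RR^L$ and a Borel probability measure $\rho$ on $\RR^L$, let
\begin{equation}\label{model}
a(\theta):=\bigl(e^{x_j^\T\theta}\bigr)_{j\in[p]},\qquad
Z(\theta):=\sum_{j=1}^pe^{x_j^\T\theta},\qquad
\pi(\rho):=\int\frac{a(\theta)}{Z(\theta)}\,d\rho(\theta).
\end{equation}
The probability vector $\pi(\rho)$ is a \emph{$K$-component softmax mixture} when $\rho=\sum_{k=1}^K\alpha_k\delta_{\theta_k}$. In discrete choice, the $x_j$ describe the goods on one menu, $\rho$ is the distribution of tastes, and \eqref{model} is the mixed multinomial logit model \citep{MT}. In a language model, the $x_j$ are token embeddings.

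A sample from $\pi(\rho^*)$ reveals at most $\pi(\rho^*)$, so any estimator of $\rho^*$ relies on this vector determining $\rho^*$. We say that $\rho^*$ is \emph{identified in} a class $\mathcal Q$ if no other $\rho\in\mathcal Q$ has $\pi(\rho)=\pi(\rho^*)$. Two classes matter. The first is the class $\cP_K$ of probability measures with at most $K$ atoms, over which the EM algorithm searches. The second is the class $\cP$ of all probability measures. Over $\cP$ the log-likelihood is concave, and the number of components need not be specified.

\citet{BBNW} analyze EM and the method of moments in this model. They prove local identifiability for well separated atoms. For random features they show that two \emph{fixed} mixtures are distinguished once $p$ exceeds a threshold that depends on the pair. Their estimate of this threshold is $\cO(L/\Delta_1^{4K-2})$, where $\Delta_1$ is the separation of the atoms along one axis. Their Remark~6 poses global identifiability at finite $p$ as an open problem. The issue also affects estimation: their bound for the moment estimator has a term of order $\sqrt{L\log\log p/p}$, which does not decrease with the sample size.

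\subsection{Organization of the paper and main contributions}

\subsubsection{Identifiability among $K$-component mixtures (Section \ref{sec:finite})}

Theorem~\ref{thm:generic} gives a deterministic sufficient condition. If the design is in general position and $p>K(L+1)$, then almost every mixture is identified in $\cP_K$. Theorem~\ref{thm:global} shows that $(2K-1)(L+1)+1$ is the exact number of points at which almost every design identifies every mixture. Theorem~\ref{thm:top} shows that, when $L$ is a power of two, no choice of design avoids a gap of this kind between the two counts.

The closest earlier result comes from work on neural networks. The injectivity theorem of \citet{Amir}, applied to the exponential function, implies that $2K(L+1)+1$ generic points suffice. It rests on a dimension count of the type introduced by \citet{Sontag}. What is new in Section~\ref{sec:finite} is the deterministic condition, the exact threshold, the lower bounds, and a stability inequality that stays valid as atoms merge.

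\subsubsection{Identifiability among all mixing measures (Section \ref{sec:all})}

The class $\cP$ is infinite-dimensional, so counting parameters gives no upper bound on $p$. Recent work with an unrestricted mixing measure aims at bounds rather than point identification \citep{Scheid}. Theorem~\ref{thm:gauss} shows that Gaussian features indeed need a superpolynomial number of points, and locates the threshold.

Our main result, Theorem~\ref{thm:design}, shows that this cost disappears if the design can be chosen. For $K\le L$, one design with at most $255KL$ points identifies every $K$-component mixture in $\cP$. This is a constant multiple of the number of parameters. Theorem~\ref{thm:mom} gives a slightly larger design on which recovery takes polynomial time.

For comparison, the construction of \citet{KW} uses moments along order $KL$ lines, and translates into a design with $\cO(K^2L)$ points. Lines through the origin with order $K$ points each cannot reach $\cO(KL)$ by themselves, since order $L\log K$ of them are necessary \citep{Dym}. In exponential analysis, \citet{DKP} use $C_LK\log^{L-1}K$ Fourier samples. \citet{CL} use $K(L+1)$ samples when the atoms are distinct along a chosen direction, and take further samples when they are not.

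\subsubsection{A synthesis of the results (Section \ref{sec:synth})}

We deduce rates for maximum likelihood over both classes with $p$ fixed, and state what remains open. All proofs are in the appendix.

\subsection{Assumptions and notation}

Throughout, $K,L\ge2$ and logarithms are natural. ``Almost every'' refers to Lebesgue measure, on the design or on $(\alpha,\theta_1,\ldots,\theta_K)$. We write $\cP(B)$ and $\cP_K(B)$ for the measures in $\cP$ and $\cP_K$ supported on $\{\|\theta\|\le B\}$. Each assumption below is used only where it is named.

\begin{assumption}[General position]\label{ass:gp}
Any $L+1$ points of $\cX$ are affinely independent.
\end{assumption}

\begin{assumption}[Generic directions]\label{ass:dir}
The $mL$ coordinates of $v_1,\ldots,v_m\in\RR^L$ are algebraically independent over $\mathbb Q$.
\end{assumption}

Both hold with probability one for independent draws from any density. Under Assumption~\ref{ass:dir}, any $L$ of the $v_i$ are linearly independent.

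It is convenient to remove the normalizer. For a signed measure $\sigma$, put $F_\sigma(x):=\int e^{x^\T\theta}d\sigma(\theta)$. Then
\begin{equation}\label{laplace}
\pi_j(\rho)=F_{\nu_\rho}(x_j),\qquad\text{where }d\nu_\rho:=d\rho/Z .
\end{equation}
Conversely, a positive measure $\nu$ with $\sum_jF_\nu(x_j)=1$ equals $\nu_\rho$ for the probability measure $d\rho=Z\,d\nu$. Taking positive and negative parts and rescaling gives the following criterion.
\begin{quote}
$(\ast)$ The map $\pi$ fails to be injective on $\cP_K$ if and only if $F_\sigma$ vanishes on $\cX$ for some finitely supported $\sigma\ne0$ with at most $K$ positive and at most $K$ negative atoms. The same holds for $\cP_K(B)$, with $\sigma$ supported on the ball.
\end{quote}

\section{Identifiability among $K$-component mixtures}\label{sec:finite}

\subsection{Almost every mixture, on a given design}

\begin{theorem}\label{thm:generic}
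(i) Under Assumption~\ref{ass:gp}, if $p\ge K(L+1)+1$, then almost every $\rho^*\in\cP_K$ is identified in $\cP_K$.

(ii) For any design with $p<K(L+1)$, almost every $\rho^*\in\cP_K$ fails to be identified in $\cP_K$.
\end{theorem}

Part (i) is global: the competitor may be any member of $\cP_K$. The proof combines a degeneration in the manner of \citet{Draisma} with the tangency criterion of \citet{CC}. Related results for integer designs, which define toric varieties, are in \citet{LMR}. For real designs the model is not algebraic, and we give a direct analytic argument.

As an example of part (ii), the data analysis of \citet{BBNW} has $p=305$ and $L=40$. On that design almost no mixture with $K\ge8$ components is identified.

\subsection{Every mixture}

\begin{theorem}\label{thm:global}
(i) Let $p>(2K-1)(L+1)$. For almost every design, $\pi$ is injective on $\cP_K$. Moreover, for every $B$ and every polynomial $P$ there is $C=C(\cX,K,B,P)$ such that
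\begin{equation}\label{stable}
\Bigl|\int P\,d(\rho-\rho')\Bigr|\le C\,\|\pi(\rho)-\pi(\rho')\|_1\qquad\text{for all }\rho,\rho'\in\cP_K(B).
\end{equation}

(ii) Let $p\le(2K-1)(L+1)$. There is a nonempty open set of designs for which $\pi$ is not injective on $\cP_K$.
\end{theorem}

For features drawn independently from a positive density, $\pi$ is therefore almost surely injective on $\cP_K$ exactly when $p>(2K-1)(L+1)$. The next theorem limits what a special design can gain.

\begin{theorem}\label{thm:top}
Let $L$ be a power of two, and let $s$ be the number of ones in the binary expansion of $K$. If $\pi$ is injective on $\cP_K(B)$ for some $B>0$, then $p\ge(2K-s)L+s$.
\end{theorem}

If $K$ is also a power of two, every design fails for $p\le(2K-1)L$, and almost every design succeeds for $p>(2K-1)(L+1)$. The proof uses the topological obstruction that \citet{BLZ} used for skew embeddings.

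\section{Identifiability among all mixing measures}\label{sec:all}

\subsection{Gaussian designs}

If every $x_j$ is a vertex of the convex hull of $\cX$, mixtures with large atoms approximate any probability vector \citep{CNS}. Bounding the atoms restores identification only when $p$ is very large.

\begin{theorem}\label{thm:gauss}
Fix $K$, $B,\Delta>0$ and $\varepsilon\in(0,1)$. For each $L$, let $\rho^*\in\cP_K(B)$ be nonrandom, with atoms at mutual distance at least $\Delta$. Let $x_1,\ldots,x_p$ be i.i.d.\ $\mathcal N(0,I_L)$. The following hold with probability tending to one as $L\to\infty$.

(i) If $\log p\le(1-\varepsilon)B\sqrt L$, then $\pi(\rho)=\pi(\rho^*)$ for some $\rho\in\cP(B)$ whose support is at distance at least $B/2$ from that of $\rho^*$.

(ii) If $\log p\ge(1+\varepsilon)B\sqrt L$, then $\rho^*$ is identified in $\cP(B)$.
\end{theorem}

In particular, when $p$ is polynomial in $L$, no estimator is consistent over $\cP(B)$.

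\subsection{Designs of optimal size}

Suppose first that an axis separating the atoms is known. One more point then upgrades the moment scheme of \citet{LB} to identification in $\cP$.

\begin{proposition}\label{prop:axis}
Consider the design with $K(L+1)+2$ points
\[
\{r\be_1:0\le r\le2K\}\ \cup\ \{r\be_1+\be_l:0\le r<K,\ 2\le l\le L\}\ \cup\ \{-\be_2-\cdots-\be_L\}.
\]
Every $\rho^*\in\cP_K$ whose atoms have distinct first coordinates is identified in $\cP$.
\end{proposition}

No axis separates the atoms of every mixture. The difficulty of choosing one is among the reasons why \citet[Remark~5]{BBNW} advise against their moment estimator for large $K$. The following design needs no such choice. Let
\begin{equation}\label{design}
\begin{gathered}
m:=\Bigl\lfloor\frac{36\,(L+\log KL)\log KL}{\log L}\Bigr\rfloor+1,\\
\cX:=\{rv_i:0\le r\le2K,\ i\in[m]\}\ \cup\ \{y_1,\ldots,y_{3KL}\}.
\end{gathered}
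\end{equation}

\begin{theorem}\label{thm:design}
Grant Assumption~\ref{ass:dir}. For almost every $(y_1,\ldots,y_{3KL})$, the design \eqref{design} has the following properties.

(i) Every $\rho^*\in\cP_K$ is identified in $\cP$.

(ii) For every $B$ and $\rho^*\in\cP_K(B)$ there is $C=C(\cX,B,\rho^*)$ such that, for all $\rho\in\cP(B)$ and all $C^2$ functions $\varphi$ on the ball,
\[
\Bigl|\int\varphi\,d(\rho-\rho^*)\Bigr|\le C\,\|\varphi\|_{C^2}\,\|\pi(\rho)-\pi(\rho^*)\|_1 .
\]

(iii) The design has $p\le255KL$ points if $K\le L$. In general,
\[
p=\cO\Bigl(K(L+\log K)\Bigl(1+\frac{\log K}{\log L}\Bigr)\Bigr).
\]
\end{theorem}

By Theorem~\ref{thm:generic}(ii), the size is optimal up to a constant factor whenever $K\le L^b$ for a fixed $b$.

The two parts of the design have different roles. The lines confine any competitor to the set of points whose $m$ projections are all projections of true atoms. The points $y_j$ then determine the masses on this set by linear algebra. A priori the set could have $K^L$ elements. The next lemma, in which $H$ is Shannon entropy, shows that it has fewer than $KL$.

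\begin{lemma}\label{lem:entropy}
Grant Assumption~\ref{ass:dir}. Every random vector $U\in\RR^L$ with at most $n$ values satisfies
\[
\sum_{i=1}^mH(U\mid v_i^\T U)\le36\,(L+\log n)\,H(U).
\]
\end{lemma}

\begin{remark}[Related inequalities]
Bounding such a set is called list recovery in coding theory. We take the idea of using an entropy inequality from \citet{BCDZ}, whose results for random linear codes concern lists of bounded size. Here $n=KL$ exceeds the dimension, and we give a different proof. Specializing generic directions to exclude a pattern of coincidences is in the spirit of \citet{MPS}, who treat the plane. See \citet{Dym} and \citet{LS} for recent work on recovering point sets from projections.
\end{remark}

\subsection{An exact method of moments}

Now let $m:=4\lceil36(L+\log K)\log_2K\rceil$. Let $\Gamma$ be a graph on $[m]$ with at most $9m$ edges, in which any two disjoint sets of at least $m/4$ vertices are joined by an edge. Drawing $9m$ uniform pairs gives such a graph with probability at least $1-3^m(7/8)^{9m}\ge1-e^{-m/10}$. Consider the design
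\begin{equation}\label{design2}
\{rv_i:0\le r<2K,\ i\in[m]\}\ \cup\ \{rv_i+sv_j:0\le r<K,\ s\in\{1,2\},\ i\sim j\text{ in }\Gamma\}.
\end{equation}
It has $p\le38Km=\cO(K(L+\log K)\log K)$ points.

\begin{algorithm}[H]
\caption{Exact recovery from the probabilities}\label{alg}
Set $F(x_j)\leftarrow\pi_j(\rho^*)$ for all $j$. While $F(0)>0$, repeat:
\begin{enumerate}
\item For each $i$, find the measure $\sum_bw_{ib}\delta_b$ with $K_i\le K$ atoms whose moments are $F(rv_i)$, $0\le r<2K$. Create a node $(i,b)$ for each of its atoms.
\item For each ordered pair $i\sim j$ and $s\in\{1,2\}$, solve $\sum_bb^rw^{(s)}_{ijb}=F(rv_i+sv_j)$, $0\le r<K_i$. If $w_{ib}w^{(2)}_{ijb}=(w^{(1)}_{ijb})^2$, draw an arrow from $(i,b)$ to $(j,w^{(1)}_{ijb}/w_{ib})$.
\item Find a node $(i,b)$ from which nodes $(j,b_j)$ with $L$ different indices $j$ can be reached. Solve the $L$ equations $v_j^\T\theta=\log b_j$.
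\item Output the atom $\theta$ with weight $w_{ib}Z(\theta)$, and set $F(x)\leftarrow F(x)-w_{ib}e^{x^\T\theta}$ on the design.
\end{enumerate}
\end{algorithm}

Step 1 is the classical univariate method of moments \citep{Lindsay}. Linking partial information along an expander is a device from sparse recovery \citep{GLPS}. Here positivity allows each link to be verified, by checking that a conditional variance is zero.

\begin{theorem}\label{thm:mom}
Grant Assumption~\ref{ass:dir}. On the design \eqref{design2}, Algorithm~\ref{alg} returns $\rho^*$ for every $\rho^*\in\cP_K$. It uses $\mathrm{poly}(K,L)$ real arithmetic operations, comparisons, exponentials, logarithms and root extractions for univariate polynomials of degree at most $K$.
\end{theorem}

\section{Synthesis of results}\label{sec:synth}

The table collects the thresholds.

\begin{center}
\begin{tabular}{llll}
\toprule
Competitors & Mixtures identified & Design & Number of points\\
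\midrule
$\cP_K$ & almost every & any in general position & $K(L+1)+1$ suffice\\
$\cP_K$ & every & almost every & exactly $(2K-1)(L+1)+1$\\
$\cP$ & almost every & explicit & $K(L+1)+2$ suffice\\
$\cP$ & every & best possible & $\Theta(KL)$ for $K\le L^{\cO(1)}$\\
$\cP(B)$ & a fixed one & Gaussian & $\exp\{(1+o(1))B\sqrt L\}$\\
\bottomrule
\end{tabular}
\end{center}

The stability inequalities yield rates from $N$ independent draws from $\pi(\rho^*)$. Let $W_1$ denote the Wasserstein distance.

\begin{corollary}\label{cor:mle}
Fix $B>0$.

(i) Fix a design satisfying the conclusion of Theorem~\ref{thm:global}(i), and let $\widehat\rho$ maximize the likelihood over $\cP_K(B)$. Then
\[
\sup_{\rho^*\in\cP_K(B)}\EE\,W_1(\widehat\rho,\rho^*)=\cO\bigl(N^{-1/(4K-2)}\bigr),
\]
and no estimator has a faster worst-case rate. If $\rho^*$ has exactly $K$ atoms, its atoms and weights are estimated at the rate $\cO_{\PP}(N^{-1/2})$.

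(ii) Fix a design as in Theorem~\ref{thm:design}, and let $\widehat\rho$ maximize the concave log-likelihood over $\cP(B)$. For every $\rho^*\in\cP_K(B)$,
\[
\EE\sup_{\|\varphi\|_{C^2}\le1}\Bigl|\int\varphi\,d(\widehat\rho-\rho^*)\Bigr|=\cO(N^{-1/2}).
\]
\end{corollary}

The exponent in (i) is the one known for smooth univariate mixtures \citep{HK,WY}. In (ii), $\varphi$ may be a softmax probability on any other menu. Choices from one menu of $\cO(KL)$ goods thus predict the choices on every other fixed menu at the parametric rate.

\begin{remark}[What remains open]
The constants in Corollary~\ref{cor:mle} depend on the design and are not explicit. Theorem~\ref{thm:mom} concerns exact probabilities, and we give no guarantee for Algorithm~\ref{alg} under noise. Theorem~\ref{thm:generic} leaves the case $p=K(L+1)$ undecided. For $K$ superpolynomial in $L$, Theorem~\ref{thm:design} is optimal only up to a factor $\cO(\log^2K)$.
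\end{remark}

\appendix

\section{Proofs of the results in Section \ref{sec:finite}}

\subsection{Proof of Theorem \ref{thm:generic}}

Let $D:=K(L+1)$ and $\Omega:=(0,\infty)^K\times(\RR^L)^K$. For $\omega=(c,\vartheta)\in\Omega$ with $\vartheta=(\theta_1,\ldots,\theta_K)$, put $\Phi(\omega):=\sum_kc_ka(\theta_k)$. Mixtures with fewer atoms are represented by repeating an atom. The substitution $c_k=t\alpha_k/Z(\theta_k)$, $t>0$, is a diffeomorphism, and uniqueness of the representation $\Phi(\omega)$ does not depend on $t$. It therefore suffices to decide, for almost every $\omega$, whether $\Phi(\omega')=\Phi(\omega)$ forces $\omega'$ to be a relabeling of $\omega$.

The analytic map $\Phi$ has locally constant rank near almost every $\omega$. If $p<D$, its fiber through such a point has positive dimension. This proves (ii).

For (i), discarding coordinates of $\Phi$ can only destroy uniqueness, so we may take $p=D+1$.

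\paragraph{Step 1: a nondegenerate tangent hyperplane.}
Let $M(\vartheta)$ be the $D\times p$ matrix whose $j$th column stacks the vectors $e^{x_j^\T\theta_k}(1,x_j)$, $k\in[K]$. Its row space is the range of the differential of $\Phi$. Let $\lambda(\vartheta)\in\RR^p$ be its vector of signed maximal minors. This vector spans $\ker M$ if $M$ has rank $D$, and is zero otherwise. The function $g_\vartheta(\eta):=\lambda(\vartheta)^\T a(\eta)$ has a critical point at each $\theta_k$. We claim that the analytic functions
\[
h_k(\vartheta):=\det\nabla^2g_\vartheta(\theta_k)
\]
are not identically zero. By symmetry it suffices to treat $h_1$.

Choose $u$ and order the points so that $s_j:=u^\T x_j$ is strictly increasing. Split $[p]$ into consecutive blocks $J_1,\ldots,J_K$, with $|J_1|=L+2$ and $|J_k|=L+1$ for $k\ge2$. Choose $z_k$ strictly between the values $s_j$ on $J_k$ and those on $J_{k+1}$. Let $\ell_k(s):=\sum_{i<k}(s-z_i)$. For $j\in J_k$, the index $k$ is the unique maximizer of $i\mapsto\ell_i(s_j)$.

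Take $\theta_k=\tau(k-1)u$. After positive rescalings of its rows and columns, $M$ has blocks $w_{kj}(1,x_j)$, where
\[
w_{kj}=\exp\bigl\{\tau\bigl(\ell_k(s_j)-\max_i\ell_i(s_j)\bigr)\bigr\}\longrightarrow1\{j\in J_k\}\qquad(\tau\to\infty).
\]
By Assumption~\ref{ass:gp} the limit matrix has rank $D$. Its kernel is spanned by the affine dependence $(b_j)_{j\in J_1}$ of the first block, and every $b_j$ is nonzero. Hence, for large $\tau$, $M$ has rank $D$, and a nonzero multiple of $\nabla^2g_\vartheta(\theta_1)$ converges to $\sum_{j\in J_1}b_jx_jx_j^\T$. If this matrix annihilates $z$, then $(b_j\,x_j^\T z)_{j\in J_1}$ is again an affine dependence, so it is a multiple of $b$. Thus $x_j^\T z$ is constant on $J_1$, and $z=0$. The claim follows.

Consequently $\Omega_0:=\{\omega:h_1\cdots h_K\ne0\}$ is open and has full measure. On $\Omega_0$ the map $\Phi$ is an immersion with normal vector $\lambda(\vartheta)$, and the atoms are distinct.

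\paragraph{Step 2: reduction to coinciding sheets.}
Since $\Phi$ is locally Lipschitz, $\Phi(\Omega\setminus\Omega_0)$ has $D$-dimensional Hausdorff measure zero. Since $\Phi$ is an immersion on $\Omega_0$, the preimage of this set in $\Omega_0$ is null. It remains to treat pairs $\omega_0,\omega_0'\in\Omega_0$ that have the same image and are not relabelings.

Fix such a pair. The map $(\omega',t)\mapsto\Phi(\omega')+t\lambda(\vartheta_0')$ is an analytic diffeomorphism from a neighborhood $O'\times(-\epsilon,\epsilon)$ of $(\omega_0',0)$ onto an open set. Composing its inverse with $\Phi$ gives an analytic map $(\phi,G):O\to O'\times\RR$ on a neighborhood $O$ of $\omega_0$. We may take $O,O'\subset\Omega_0$, with $O$ a product of a ball in $c$ and a ball in $\vartheta$, and with no point of $O'$ a relabeling of a point of $O$.

A point of $O$ shares its image with a point of $O'$ only if $G$ vanishes there. Countably many sets $O\times O'$ cover all the pairs. It thus suffices to show that $G\not\equiv0$.

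\paragraph{Step 3: sheets cannot coincide.}
Suppose $G\equiv0$, so that $\Phi=\Phi\circ\phi$ on $O$. Write $\phi(c,\vartheta)=(c',\vartheta')$. The two tangent spaces agree, so $\lambda(\vartheta')$ is a nonzero multiple of $\lambda(\vartheta)$. Each $\theta_l'$ is therefore a nondegenerate, hence isolated, critical point of $g_\vartheta$. By continuity $\vartheta'$ does not depend on $c$.

Varying $c$ now shows that the $K$-dimensional space $V:=\mathrm{span}\{a(\theta_k)\}$ equals $\mathrm{span}\{a(\theta_k')\}$. Fix $l$ and write
\[
a(\theta'_l)=\sum_k\beta_k\,a(\theta_k),
\]
where $\theta_l'$ and $\beta$ are analytic in $\vartheta$. Differentiate in $\theta_k$. If $\beta_k\ne0$, then modulo $V$ the $L$ partial derivatives of $a$ at $\theta_k$ lie in the span of the $L$ partial derivatives at $\theta_l'$. The $KL$ derivatives at $\theta_1,\ldots,\theta_K$ are independent modulo $V$, because $M$ has rank $D$. So exactly one $\beta_k$ is nonzero, and $\theta_l'=\theta_k$ because $\cX$ affinely spans $\RR^L$.

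Hence $\vartheta'$ is a relabeling of $\vartheta$. Linear independence of the $a(\theta_k)$ matches $c'$ with $c$ as well. This contradicts the choice of $O$ and $O'$. \qed

\subsection{A dimension count}

We call a set or map \emph{definable} if it is definable, with real parameters, in the real field with exponentiation. This structure is o-minimal \citep{Wilkie}, so the following facts hold \citep[Chapter~4]{vdD}. Closures are definable and have the same dimension. Definable maps do not increase dimension, and injective ones preserve it. The points over which a definable map has a fiber of dimension $k$ form a definable set $Y$, whose preimage has dimension $\dim Y+k$. A definable subset of $\RR^d$ with empty interior has dimension less than $d$ and is null.

The next lemma is a form of the argument of \citet{Sontag}.

\begin{lemma}\label{lem:count}
Let $\cM$ be definable with $\dim\cM\le d$. Let $(w,x)\mapsto F_w(x)$ be definable on $\cM\times\RR^L$, with each $F_w$ analytic and not identically zero. For almost every $(x_1,\ldots,x_p)$, the set $\{w:F_w(x_1)=\cdots=F_w(x_p)=0\}$ has dimension at most $d-p$. In particular, it is empty if $p>d$.
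\end{lemma}

\begin{proof}
Each zero set $\{F_w=0\}$ has dimension at most $L-1$. The set of $(w,x_1,\ldots,x_p)$ with all $F_w(x_j)=0$ therefore has dimension at most $d+p(L-1)$. The designs over which it has a nonempty fiber of dimension $k>d-p$ form a set of dimension at most $d+p(L-1)-k<pL$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}

\paragraph{Part (i).}
Let $\sigma$ be a signed measure with at most $n$ atoms in the ball of radius $B$. For a unit vector $u\in\mathbb C^L$, the sequence $\int(u^\T\theta)^rd\sigma$ obeys a linear recursion of order $n$ with characteristic roots of modulus at most $B$. The absolute values of its coefficients sum to at most $(1+B)^n$. Summing the Taylor series of $F_\sigma$ gives
\begin{equation}\label{growth}
|F_\sigma(z)|\le L^{n/2}\exp\{(1+B)^n\|z\|\}\max_{|\gamma|<n}|\partial^\gamma F_\sigma(0)|,\qquad z\in\mathbb C^L.
\end{equation}

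Let $\cE_B$ be the set of $F_\sigma$ with at most $2K$ atoms in the ball. Let $\overline\cE_B$ be its closure under locally uniform convergence on $\mathbb C^L$. Put $JF:=(\partial^\gamma F(0))_{|\gamma|<4K}$. Apply \eqref{growth} with $n=4K$ to differences. It shows that $J$ is a bijection from $\overline\cE_B$ onto the closed cone $\cM_B:=\overline{J\cE_B}$, with a continuous inverse $w\mapsto F_w$.

The set $\cM_B$ is definable, of dimension at most $2K(L+1)$. The graph of $(w,x)\mapsto F_w(x)$ is the closure of the definable set $\{(JF,x,F(x)):F\in\cE_B,\ x\in\RR^L\}$, so it is definable too. Apply Lemma~\ref{lem:count} to $\cM_{B+1}\setminus\{0\}$ for every integer $B$. For almost every design and all $B$,
\begin{equation}\label{dimL}
\dim\{w\in\cM_{B+1}\setminus\{0\}:F_w=0\text{ on }\cX\}\le2K(L+1)-p\le L .
\end{equation}

Suppose that a nonzero $F\in\overline\cE_B$ vanishes on such a design. Then so do the functions $te^{b^\T x}F(x)\in\overline\cE_{B+1}$, for $t>0$ and $\|b\|<1$. Their images under $J$ depend polynomially and injectively on $(t,b)$, so they form a set of dimension $L+1$. This contradicts \eqref{dimL}. By $(\ast)$, $\pi$ is injective on $\cP_K$.

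Furthermore, $\max_j|F_w(x_j)|$ is continuous and positive on the compact set $\{w\in\cM_B:\|w\|=1\}$. By homogeneity, $\|JF\|\le C\max_j|F(x_j)|$ on $\cE_B$. Take $\sigma=\nu_\rho-\nu_{\rho'}$. Then $F_\sigma(x_j)=\pi_j(\rho)-\pi_j(\rho')$, and
\[
\int\theta^\gamma\,d(\rho-\rho')=\int\theta^\gamma Z(\theta)\,d\sigma=\sum_{j=1}^p\partial^\gamma F_\sigma(x_j).
\]
By \eqref{growth} and Cauchy's estimates, the right side is at most $C_\gamma\|JF_\sigma\|$ in absolute value. This proves \eqref{stable}.

\paragraph{Part (ii).}
Write $x=(s_1,\ldots,s_L)$, let $d:=2K-2$, and consider
\[
F(x):=e^{s_2}-(e^{s_1}-1)^d=e^{s_2}-\sum_{r=0}^d(-1)^r\binom dr e^{rs_1}.
\]
It has $K$ positive and $K$ negative terms. Let the coefficients and exponent vectors of the last $2K-1$ terms vary. This gives $p_0:=(2K-1)(L+1)$ parameters. The corresponding derivatives of $F$ are nonzero multiples of $e^{rs_1}$ and $s_le^{rs_1}$, for $0\le r\le d$ and $l\in[L]$.

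These $p_0$ functions are linearly independent on the hypersurface $\{s_1>0,\ s_2=d\log(e^{s_1}-1)\}$, on which $F=0$. Indeed, a relation has the form $q_0(s_1)+\sum_ls_lq_l(s_1)=0$, where each $q_l$ is a polynomial in $e^{s_1}$. The variables $s_3,\ldots,s_L$ are free, so $q_3=\cdots=q_L=0$. If $q_2\ne0$, then $\log(e^s-1)$ agrees for small $s>0$ with a function meromorphic at $0$. This is impossible, because it is unbounded but $o(1/s)$. Finally, $q_0(s)+sq_1(s)\equiv0$ forces $q_0=q_1=0$.

We can therefore choose $p_0$ points on the hypersurface at which the $p_0\times p_0$ matrix of these derivatives is invertible. By the implicit function theorem, every nearby design lies in the zero set of a small perturbation of $F$. The perturbation keeps the signs and has distinct exponents, so $(\ast)$ applies. For $p<p_0$, keep the first $p$ points. \qed

\subsection{Proof of Theorem \ref{thm:top}}

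Let $\mathcal C$ be the space of $K$-element subsets of $\RR^L$. Let $\xi$ be the rank $K$ vector bundle whose fiber over a subset is the space of real functions on it. Write $w$ for the total Stiefel--Whitney class, and $\bar w=1/w$. For $L$ a power of two, we use two published facts.
\begin{itemize}
\item $\bar w_r(\xi)\ne0$ for $r:=(L-1)(K-s)$. This is due to \citet{Chisholm}; the passage from powers of two to general $K$ is also given in \citet[Lemma~2.17]{BLZ}.
\item Every class of positive degree in $H^*(\mathcal C;\mathbb F_2)$ has vanishing $L$th power \citep[Theorem~3.1]{BCLZ}.
\end{itemize}
(For other values of $L$, see the corrections in \citet{BCCLZ}.) The second fact gives $w(\xi)^L=1$. Hence $E:=\xi^{\oplus(L+1)}$, of rank $D=K(L+1)$, has $\bar w_r(E)=\bar w_r(\xi)\ne0$.

Choose a finite complex $Y$ and a map $Y\to\mathcal C$ under which this class pulls back nontrivially, and pull $E$ back to $Y$. After a dilation, all the subsets in the image lie in the ball of radius $B/2$. By compactness, there is $\epsilon\in(0,B/2)$ such that the points of each subset are more than $2\epsilon$ apart.

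A unit vector of $E$ over $\{\eta_1,\ldots,\eta_K\}$ attaches a pair $(c_k,u_k)\in\RR\times\RR^L$ to each $\eta_k$. Associate with it the measure
\[
\sigma:=\sum_{k=1}^K\Bigl[(1+c_k)\,\delta_{\eta_k+\epsilon u_k}-(1-c_k)\,\delta_{\eta_k-\epsilon u_k}\Bigr].
\]
The brackets have disjoint supports, and the $k$th vanishes only if $(c_k,u_k)=0$. So $\sigma\ne0$. It has at most $K$ atoms of each sign, all in the ball of radius $B$. If $\pi$ is injective on $\cP_K(B)$, then by $(\ast)$ the vector $(F_\sigma(x_j))_j$ defines a continuous odd map from the sphere bundle of $E$ to $\RR^p\setminus\{0\}$.

This map is a nowhere vanishing section of $p$ copies of the tautological line bundle on the projective bundle of $E$. The first Stiefel--Whitney class $t$ of that line bundle therefore satisfies $t^p=0$. But integration along the fibers sends $t^{D-1+r}$ to $\bar w_r(E)\ne0$. Hence $p\ge D+r=(2K-s)L+s$. \qed

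\section{Proofs of the results in Section \ref{sec:all}}

Let $\cG$ be the span of the functions $\theta\mapsto e^{x_j^\T\theta}$. By \eqref{laplace}, $\int g\,d\nu_\rho$ is a linear function of $\pi(\rho)$ for each $g\in\cG$. We use the standard certificate argument for positive measures: if $g\in\cG$ is nonnegative and vanishes on the atoms of $\rho^*$, then any $\rho$ with $\pi(\rho)=\pi(\rho^*)$ is concentrated on $\{g=0\}$. For $\rho\in\cP(B)$, nonnegativity on the ball suffices.

\subsection{Proof of Theorem \ref{thm:gauss}}

Let $S=\{\theta_1,\ldots,\theta_K\}$ be the atoms of $\rho^*$, decreasing $K$ if necessary, and write $\pi^*=\pi(\rho^*)$.

\paragraph{Part (i).}
Let $t:=L^{1/3}$ and $\eta_j:=Bx_j/\|x_j\|$. Since $\log p=o(t^2)$, Gaussian concentration and a union bound show that, with probability tending to one,
\[
\|x_j\|\ge\sqrt L-t,\qquad|x_i^\T\eta_j|\le Bt,\qquad|x_j^\T\theta_k|\le Bt\qquad\text{for all }i\ne j\text{ and all }k.
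\]
The matrix $G_{ij}:=\exp(x_i^\T\eta_j-B\|x_j\|)$ has unit diagonal. Its off-diagonal row sums are at most $\delta:=\exp(2Bt-\varepsilon B\sqrt L)$. Hence $c:=G^{-1}\pi^*$ satisfies $\|c-\pi^*\|_\infty\le2\delta\|\pi^*\|_\infty$. Also $\min_j\pi^*_j\ge e^{-2Bt}\|\pi^*\|_\infty$, and $2\delta<e^{-2Bt}$ for large $L$. So every $c_j$ is positive.

The measure $\nu:=\sum_jc_je^{-B\|x_j\|}\delta_{\eta_j}$ has $F_\nu(x_i)=\pi_i^*$ for all $i$. It thus equals $\nu_\rho$ for some $\rho\in\cP(B)$ with $\pi(\rho)=\pi^*$. Finally, $|\eta_j^\T\theta_k|\le B^2t/(\sqrt L-t)\to0$, so $\|\eta_j-\theta_k\|^2\ge B^2-o(1)$.

\paragraph{Part (ii).}
We construct a certificate from the first $\lceil\exp\{(1+\varepsilon)B\sqrt L\}\rceil$ points, and so may assume that $p$ equals this number. Below, $C$ depends only on $K,B,\Delta$ and may change between occurrences. Let $\|f\|$ be the supremum over the ball of the absolute values of the partial derivatives of $f$ of order at most two.

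For a polynomial $P$, put $h_P(x):=\EE\,P(x+\mathrm iW)$, with $W\sim\mathcal N(0,I_L)$. For a monomial this is a product of Hermite polynomials, as in \citet{BBNW}. Define
\[
\widehat P(\theta):=\frac1p\sum_{j=1}^ph_P(x_j)\exp\bigl(x_j^\T\theta-\|\theta\|^2/2\bigr).
\]
Then $\EE\widehat P(\theta)=\EE\,h_P(\theta+W)=P(\theta)$. We claim that for each fixed $\beta>0$, with probability tending to one,
\begin{equation}\label{ulln}
\|\widehat P-P\|\le L^{-\beta}\qquad\text{for all monomials $P$ of degree at most }2K .
\end{equation}

On the ball, the $\theta$-derivatives of a summand up to order three are bounded by $C(1+\|x\|)^{2K+3}e^{x^\T\theta}$. Let $\psi(x,\theta)$ be one of order at most two. Then $\EE\psi^2\le L^C$. Put $R:=(1+\varepsilon/2)\sqrt L$, so that $\PP(\|x_j\|>R)\le e^{-\varepsilon^2L/8}$. With probability tending to one, all $\|x_j\|\le R$. Truncating $\psi$ to $\{\|x\|\le R\}$ changes its mean by at most $L^Ce^{-\varepsilon^2L/16}$.

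The truncated function is bounded by $b:=L^Ce^{BR}$, and is $b$-Lipschitz in $\theta$. For large $L$, the ball has a net of mesh $L^{-\beta}/(8b)$ with at most $e^{L^2}$ points. At each point, Bernstein's inequality bounds the probability of a deviation above $L^{-\beta}/4$ by $2\exp(-pL^{-2\beta}/(Cb))$. Since $p/b\ge L^{-C}e^{\varepsilon B\sqrt L/2}$, a union bound over the net, the monomials and the derivatives proves \eqref{ulln}.

Now let $Q(\theta):=\prod_k\|\theta-\theta_k\|^2$, so that $Q\ge(\Delta/2)^{2K-2}\dist(\cdot,S)^2$. With $q_k(\theta):=\prod_{i\ne k}\|\theta-\theta_i\|^2/\|\theta_k-\theta_i\|^2$, define
\begin{equation}\label{hermite}
P_{k0}:=q_k\cdot\bigl(1-\nabla q_k(\theta_k)^\T(\theta-\theta_k)\bigr),\qquad P_{kl}:=q_k\cdot\be_l^\T(\theta-\theta_k)\quad(l\in[L]).
\end{equation}
These polynomials are dual to the $K(L+1)$ functionals that give values and first derivatives on $S$. They and $Q$ have degree at most $2K$, and their coefficients have absolute sum at most $L^C$.

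By \eqref{ulln}, the matrix of values and first derivatives of the $\widehat P_{kl}$ on $S$ is within $L^{C-\beta}$ of the identity in operator norm. The values and first derivatives of $\widehat Q$ on $S$ are at most $L^{C-\beta}$. For large $\beta$ there is therefore a combination $P$ of the $P_{kl}$, with coefficients at most $L^{C-\beta}$, such that $g:=\widehat Q-\widehat P$ vanishes to first order on $S$.

Then $g-Q$ also vanishes to first order on $S$, and $\|g-Q\|\le L^{C-\beta}$. Taylor's theorem gives $|g-Q|\le L^{C-\beta}\dist(\cdot,S)^2$ on the ball. For $\beta>C$ and large $L$, the function $e^{\|\theta\|^2/2}g\in\cG$ is thus positive on the ball outside $S$. So every competitor in $\cP(B)$ is supported on $S$. Invertibility of the same matrix shows that $\cG$ interpolates arbitrary values on $S$, so the weights agree as well. \qed

\subsection{Proof of Proposition \ref{prop:axis}}

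Write $u_l:=\exp(\be_l^\T\theta)$. Let $\nu_{\rho^*}$ have mass $c_k$ at the point with coordinates $(u_{kl})_l$, and let $\pi(\rho)=\pi(\rho^*)$. The certificate $\prod_k(u_1-u_{k1})^2$ confines $\nu_\rho$ to the hyperplanes $\{u_1=u_{k1}\}$. Lagrange interpolation in $u_1$ shows that $\nu_\rho$ gives the $k$th hyperplane mass $c_k$, and that the conditional mean of $u_l$ on it is $u_{kl}$ for $l\ge2$.

The function $f(u):=1/(u_2\cdots u_L)$ belongs to $\cG$ and is strictly convex in $(u_2,\ldots,u_L)$. Jensen's inequality on each hyperplane gives $\int f\,d\nu_\rho\ge\int f\,d\nu_{\rho^*}$, with equality only if every conditional law is a point mass. Equality holds, so $\rho=\rho^*$. \qed

\subsection{Proof of Lemma \ref{lem:entropy}}

Put $\kappa:=36(L+\log n)$, and suppose that the inequality fails for some $U$.

\paragraph{Step 1: a spectral gap.}
Among all laws on the values of $U$, let $q$ maximize
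\[
\Psi:=\sum_iH(U\mid v_i^\T U)-\kappa H(U)=(m-\kappa)H(U)-\sum_iH(v_i^\T U),
\]
and from now on let $U\sim q$. The maximum is positive, so the support $S$ of $q$ has $r+1$ points with $1\le r<n$. Let $\cH$ be the $r$-dimensional space of mean-zero functions in $L^2(q)$. The maps $P_if:=f-\EE[f\mid v_i^\T U]$ are orthogonal projections on $\cH$.

Perturb $q$ to $q(1+\epsilon f)$, with $f\in\cH$. At $\epsilon=0$, the second derivative of $H(U)$ is $-\|f\|^2$, and that of $H(v_i^\T U)$ is $-\|f\|^2+\|P_if\|^2$. The second derivative of $\Psi$ is thus $\kappa\|f\|^2-\sum_i\|P_if\|^2$, which must be nonpositive. Hence
\begin{equation}\label{gap}
\Sigma:=\sum_{i=1}^mP_i\succeq\kappa I .
\end{equation}
In particular, $m\ge\kappa\ge72$.

\paragraph{Step 2: an interpolation property.}
We show that there are real numbers $t_1,\ldots,t_m$ such that the only $\cH$-valued polynomial $f$ of degree less than $L$ with $P_if(t_i)=0$ for all $i$ is $f=0$.

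Let $V$ be a linear space of $\cH$-valued polynomials of degree less than $L$. For $d\ge0$, let $V_d$ be its subspace of polynomials of degree at most $d$. Let $\Lambda_d\subset\cH$ be the space of coefficients of $t^d$ in $V_d$, and let $\Pi_d$ be the orthogonal projection onto $\Lambda_d$. Define
\[
R(V):=\sum_{d\ge0}2^{-d}\dim V_d,\qquad G_V:=\sum_{d\ge0}2^{-d}\,\Pi_d .
\]
Since $\dim V_d=\sum_{d'\le d}\dim\Lambda_{d'}$, we have $R(V)=2\tr G_V$. It follows that $R(V)\le4r$, and that $R(V)\ge2^{2-L}$ unless $V=\{0\}$.

As $t\to\infty$, the linear map $f\mapsto t^{-d}P_if(t)$ on $V_d$ converges to a map of rank $\dim P_i\Lambda_d\ge\tr(P_i\Pi_d)$. Rank is lower semicontinuous. So for all large $t$,
\begin{equation}\label{drop}
R\bigl(\{f\in V:P_if(t)=0\}\bigr)\le R(V)-\tr(P_iG_V).
\end{equation}

Start from the space $V^0$ of all these polynomials. Draw $i_1,\ldots,i_h$ independently and uniformly from $[m]$, where $h:=\lfloor m/8\rfloor\ge m/9$. If $i_k$ was drawn earlier, set $V^k:=V^{k-1}$. Otherwise choose $t_{i_k}$ so that \eqref{drop} holds for $V^{k-1}$, and let $V^k$ be the resulting subspace.

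Consider the decreasing events $\mathcal A_k:=\{P_{i_1}+\cdots+P_{i_k}\preceq\Sigma/2\}$. On $\mathcal A_k$, the projections not yet drawn sum to at least $\kappa I/2$, by \eqref{gap}. By \eqref{drop}, the conditional expected decrease of $R$ at step $k+1$ is then at least
\[
\frac{\kappa}{2m}\tr G_{V^k}=\frac{\kappa}{4m}R(V^k).
\]
Iterating gives $\EE[R(V^h)1_{\mathcal A_h}]\le4r(1-\kappa/(4m))^h\le4re^{-\kappa/36}$. By Markov's inequality,
\[
\PP\bigl(V^h\ne\{0\},\ \mathcal A_h\bigr)\le r\,2^Le^{-\kappa/36}\le(2/e)^L<0.55 .
\]

To bound $\PP(\mathcal A_h^c)$ we use the matrix Chernoff inequality \citep[Theorem~1.1]{Tropp}. It implies that independent $r\times r$ matrices $0\preceq X_k\preceq bI$ with $\sum_k\EE X_k=\mu I$ satisfy $\PP(\lambda_{\max}(\sum_kX_k)\ge u)\le r(e\mu/u)^{u/b}$ for $u\ge\mu$. Take $X_k=\Sigma^{-1/2}P_{i_k}\Sigma^{-1/2}$, so that $b=1/\kappa$ and $\mu=h/m\le1/8$. With $u=1/2$ we obtain
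\[
\PP(\mathcal A_h^c)\le r(e/4)^{\kappa/2}\le re^{-\kappa/6}\le e^{-12}.
\]
Hence some outcome has $V^h=\{0\}$. The remaining $t_i$ may be chosen arbitrarily.

\paragraph{Step 3: return to the given directions.}
Fix $\eta_0\in S$. For vectors $w_1,\ldots,w_m\in\RR^L$, consider the linear system in $(z_\eta)_{\eta\in S}\in(\RR^L)^S$ given by
\[
z_{\eta_0}=0,\qquad w_i^\T(z_\eta-z_{\eta'})=0\quad\text{whenever }v_i^\T\eta=v_i^\T\eta'.
\]
Let $w(t):=(1,t,\ldots,t^{L-1})^\T$ and take $w_i=w(t_i)$. A solution defines the $\cH$-valued polynomial $f(t):=\bigl(w(t)^\T(z_\eta-\EE z_U)\bigr)_{\eta\in S}$, which has $P_if(t_i)=0$ for all $i$. By Step 2, $f=0$, and so $z=0$.

Some maximal minor of the system is therefore a nonzero polynomial in $(w_1,\ldots,w_m)$ with integer coefficients. By Assumption~\ref{ass:dir} it does not vanish at $(v_1,\ldots,v_m)$. But for $w_i=v_i$ the system has the nonzero solution $z_\eta=\eta-\eta_0$. This is a contradiction. \qed

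\subsection{Proof of Theorem \ref{thm:design}}

For a nonempty set $S\subset\RR^L$ with $|S|\le K$, define
\[
T=T(S):=\{\theta:v_i^\T\theta\in v_i^\T S\text{ for all }i\in[m]\},\qquad
g_1(\theta):=\sum_{i=1}^m\ \prod_{s\in v_i^\T S}\bigl(e^{v_i^\T\theta}-e^s\bigr)^2 .
\]
The products run over distinct values $s$. The function $g_1$ belongs to $\cG$, is nonnegative, and has zero set $T\supset S$.

\paragraph{Step 1: $|T|<KL$.}
Otherwise, let $U$ be uniform on $KL$ points of $T$. Each $v_i^\T U$ takes at most $K$ values, so $H(U\mid v_i^\T U)\ge\log L$. Lemma~\ref{lem:entropy} gives $m\log L\le36(L+\log KL)\log KL$, contrary to \eqref{design}.

\paragraph{Step 2: interpolation on $T$.}
We claim that for almost every $(y_j)$, simultaneously for all $S$, the values on $T$ and the first derivatives on $S$ are linearly independent functionals on $\cG$. A linear dependence would give a nonzero function
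\[
F(x)=\sum_{\eta\in T}c_\eta e^{x^\T\eta}+\sum_{\eta\in S}(b_\eta^\T x)\,e^{x^\T\eta}
\]
that vanishes at every $y_j$.

Write $S=\{\theta_1,\ldots,\theta_{K'}\}$. Each $\eta\in T$ solves $v_i^\T\eta=v_i^\T\theta_{k(i)}$, $i\in[L]$, for some map $k:[L]\to[K']$. It is thus one of finitely many linear functions of $(\theta_1,\ldots,\theta_{K'})$. So $F$ lies in one of finitely many definable families, with parameters $(\theta_k)$, $(b_\eta)$ and $(c_\eta)$. By Step 1, each family has fewer than $3KL$ parameters. Lemma~\ref{lem:count}, applied to the parameters for which $F\not\equiv0$, proves the claim.

\paragraph{Step 3: part (i).}
Let $S$ be the support of $\rho^*$, and let $\rho\in\cP$ satisfy $\pi(\rho)=\pi(\rho^*)$. The certificate $g_1$ shows that $\rho$ is supported on $T$. By Step 2, $\cG$ interpolates arbitrary values on $T$. Hence $\nu_\rho=\nu_{\rho^*}$, and $\rho=\rho^*$.

\paragraph{Step 4: part (ii).}
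By Step 2, choose $g_2\in\cG$ that vanishes to first order on $S$ and equals $1$ on $T\setminus S$. Near $S$, we have $g_1\ge c\dist(\cdot,S)^2$ because the $v_i$ span $\RR^L$, while $|g_2|\le C\dist(\cdot,S)^2$. Near $T\setminus S$, we have $g_2\ge1/2$. On the rest of the ball, $g_1$ is bounded away from zero. For small $\delta>0$, the function $g:=g_1+\delta g_2$ therefore satisfies $g/Z\ge c'\dist(\cdot,S)^2$ on the ball, with $c'>0$. Since $g$ vanishes on $S$,
\begin{equation}\label{quad}
\int\dist(\theta,S)^2\,d\rho\le C\int g\,d(\nu_\rho-\nu_{\rho^*})\le C'\|\pi(\rho)-\pi(\rho^*)\|_1 .
\end{equation}
Given $\varphi$, Step 2 provides $g_\varphi\in\cG$, with coefficients at most $C\|\varphi\|_{C^2}$, such that $\varphi-g_\varphi/Z$ vanishes to first order on $S$. By Taylor's theorem,
\[
\Bigl|\int\varphi\,d(\rho-\rho^*)\Bigr|\le\Bigl|\int g_\varphi\,d(\nu_\rho-\nu_{\rho^*})\Bigr|+C\|\varphi\|_{C^2}\int\dist(\theta,S)^2\,d\rho .
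\]
Part (ii) follows from \eqref{laplace} and \eqref{quad}.

\paragraph{Step 5: part (iii).}
We have $p\le2Km+3KL+1$ and $m\le72(L+\log K)(1+\log K/\log L)+1$. If $K\le L$, then $m\le72(L+2\log L)+1\le125L+1$, so $p\le253KL+2K+1\le255KL$. \qed

\subsection{Proof of Theorem \ref{thm:mom}}

We show by induction that each round starts with $F=F_\nu$ on the design, where $\nu$ is the restriction of $\nu_{\rho^*}$ to the set $S$ of atoms not yet output. In particular, $F(0)>0$ exactly when $S\ne\emptyset$.

The numbers $F(rv_i)$ are the moments of the image of $\nu$ under $\theta\mapsto e^{v_i^\T\theta}$. This positive measure has at most $K$ atoms. It is recovered from its moments of order less than $2K$ by a Hankel rank computation, one root extraction and a Vandermonde system \citep{Lindsay}. The node $(i,b)$ thus corresponds to the fiber $S_{ib}:=\{\theta\in S:e^{v_i^\T\theta}=b\}$, which has mass $w_{ib}$.

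The Vandermonde systems in Step 2 have the solutions $w^{(s)}_{ijb}=\int_{S_{ib}}e^{sv_j^\T\theta}d\nu$. By the equality case of the Cauchy--Schwarz inequality, an arrow is drawn exactly when $v_j^\T\theta$ is constant on $S_{ib}$. It then points to a fiber containing $S_{ib}$. If Step 3 succeeds, every point of $S_{ib}$ solves $L$ independent linear equations. Hence $S_{ib}=\{\theta\}$, and Step 4 outputs a true atom with its true weight and removes it.

It remains to show that Step 3 succeeds. Say that $i$ \emph{isolates} $\theta\in S$ if the fiber of $\theta$ in direction $v_i$ is $\{\theta\}$. For $U$ uniform on $S$, Lemma~\ref{lem:entropy} gives
\[
\log2\cdot\sum_i\PP(i\text{ does not isolate }U)\le\sum_iH(U\mid v_i^\T U)\le36(L+\log K)\log K .
\]
So some $\theta\in S$ is isolated by a set $I$ of at least $3m/4$ indices.

The subgraph of $\Gamma$ induced by $I$ has a component with at least $m/4$ vertices. Otherwise some union of components would have size in $[m/4,m/2)$, and no edge would join it to the more than $m/4$ remaining vertices of $I$. Along each edge of the large component, arrows join the nodes with fiber $\{\theta\}$ in both directions. Since $m/4\ge L$, Step 3 succeeds.

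There are at most $K$ rounds. Each solves $\cO(m)$ problems of size at most $K$, searches a graph with at most $Km$ nodes, solves one $L\times L$ system, and updates $p$ values. \qed

\section{Proof of Corollary \ref{cor:mle}}

Let $\widehat\pi$ be the vector of empirical frequencies, and let $\pi^*=\pi(\rho^*)$. In both parts the maximizer exists by compactness, and $\mathrm{KL}(\widehat\pi\,\|\,\pi(\widehat\rho))\le\mathrm{KL}(\widehat\pi\,\|\,\pi^*)$. The right side has mean at most $\EE\chi^2(\widehat\pi\,\|\,\pi^*)=(p-1)/N$. By Pinsker's inequality and the triangle inequality,
\[
\EE\|\pi(\widehat\rho)-\pi^*\|_1\le\sqrt{8p/N}.
\]
Part (ii) now follows from Theorem~\ref{thm:design}(ii).

For part (i), \eqref{stable} bounds the expected error of every moment by $\cO(N^{-1/2})$. Two $K$-atomic laws on $[-1,1]$ whose first $2K-1$ moments differ by at most $\delta$ are at $W_1$-distance $\cO(K\delta^{1/(2K-1)})$ \citep[Proposition~1]{WY}. For $K$-atomic laws on $\RR^L$, $W_1$ is at most $K^2\sqrt L$ times the largest $W_1$-distance between one-dimensional projections \citep[Lemma~3.1]{DWYZ}. These facts and Jensen's inequality give the upper bound.

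For the lower bound, let $\rho$ and $\rho'$ be the normalized positive and negative parts of $\sum_{r=0}^{2K-1}(-1)^r\binom{2K-1}{r}\delta_{r\epsilon\be_1}$. They share all moments up to order $2K-2$, and $W_1(\rho,\rho')\ge\epsilon$. Taylor's theorem gives $\chi^2(\pi(\rho)\,\|\,\pi(\rho'))=\cO(\epsilon^{4K-2})$. Le Cam's two-point method, with $\epsilon$ a small multiple of $N^{-1/(4K-2)}$, gives the claim.

Finally, let $\rho^*$ have exactly $K$ atoms. Consistency in $W_1$ implies consistency of the atoms and weights after relabeling. Take the polynomials \eqref{hermite} for the atoms of $\rho^*$. The map from weights and atoms to $(\int P_{kl}\,d\rho)_{k,l}$ has a diagonal Jacobian at $\rho^*$, with entries $1$ and $\alpha_k^*$. The inverse function theorem and \eqref{stable} give the rate $N^{-1/2}$. \qed

\begin{thebibliography}{99}\small

\bibitem[Amir et~al.(2023)]{Amir}
T.~Amir, S.~Gortler, I.~Avni, R.~Ravina and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. \emph{NeurIPS}, 2023.

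\bibitem[Bing et~al.(2024)]{BBNW}
X.~Bing, F.~Bunea, J.~Niles-Weed and M.~Wegkamp. The EM-algorithm and the method of moments in softmax mixture models. arXiv:2409.09903, 2024.

\bibitem[Blagojevi\'c et~al.(2016a)]{BCLZ}
P.~Blagojevi\'c, F.~Cohen, W.~L\"uck and G.~Ziegler. On complex highly regular embeddings and the extended Vassiliev conjecture. \emph{Int. Math. Res. Not.}, 2016. arXiv:1410.6052.

\bibitem[Blagojevi\'c et~al.(2016b)]{BLZ}
P.~Blagojevi\'c, W.~L\"uck and G.~Ziegler. On highly regular embeddings. \emph{Trans. Amer. Math. Soc.}, 368, 2016. arXiv:1305.7483.

\bibitem[Blagojevi\'c et~al.(2021)]{BCCLZ}
P.~Blagojevi\'c, F.~Cohen, M.~Crabb, W.~L\"uck and G.~Ziegler. \emph{Equivariant Cohomology of Configuration Spaces Mod 2: The State of the Art}. Springer, 2021.

\bibitem[Brakensiek et~al.(2025)]{BCDZ}
J.~Brakensiek, Y.~Chen, M.~Dhar and Z.~Zhang. Combinatorial bounds for list recovery via discrete Brascamp--Lieb inequalities. arXiv:2510.13775, 2025.

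\bibitem[Chang et~al.(2022)]{CNS}
H.~Chang, Y.~Narita and K.~Saito. Approximating choice data by discrete choice models. Preprint, 2022.

\bibitem[Chiantini and Ciliberto(2002)]{CC}
L.~Chiantini and C.~Ciliberto. Weakly defective varieties. \emph{Trans. Amer. Math. Soc.}, 354, 2002.

\bibitem[Chisholm(1979)]{Chisholm}
M.~Chisholm. $k$-regular mappings of $2^n$-dimensional Euclidean space. \emph{Proc. Amer. Math. Soc.}, 74, 1979.

\bibitem[Cuyt and Lee(2018)]{CL}
A.~Cuyt and W.-s.~Lee. Multivariate exponential analysis from the minimal number of samples. \emph{Adv. Comput. Math.}, 44, 2018.

\bibitem[Diederichs et~al.(2023)]{DKP}
B.~Diederichs, M.~Kolountzakis and E.~Papageorgiou. How many Fourier coefficients are needed? \emph{Monatsh. Math.}, 200, 2023.

\bibitem[Doss et~al.(2023)]{DWYZ}
N.~Doss, Y.~Wu, P.~Yang and H.~Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.}, 51, 2023.

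\bibitem[Draisma(2008)]{Draisma}
J.~Draisma. A tropical approach to secant dimensions. \emph{J. Pure Appl. Algebra}, 212, 2008.

\bibitem[Dym et~al.(2025)]{Dym}
N.~Dym, M.~Wellershoff, E.~Tsoukanis, D.~Levy and R.~Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.

\bibitem[Gilbert et~al.(2017)]{GLPS}
A.~Gilbert, Y.~Li, E.~Porat and M.~Strauss. For-all sparse recovery in near-optimal time. \emph{ACM Trans. Algorithms}, 13, 2017.

\bibitem[Heinrich and Kahn(2018)]{HK}
P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46, 2018.

\bibitem[Kalai and Wigderson(2008)]{KW}
G.~Kalai and A.~Wigderson. Neighborly embedded manifolds. \emph{Discrete Comput. Geom.}, 40, 2008.

\bibitem[Laface et~al.(2022)]{LMR}
A.~Laface, A.~Massarenti and R.~Rischter. On secant defectiveness and identifiability of Segre--Veronese varieties. \emph{Rev. Mat. Iberoam.}, 38, 2022.

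\bibitem[Lester and S{\o}rensen(2026)]{LS}
C.~G.~Lester and R.~H.~S{\o}rensen. How many sorted projections determine any $n$ points in $k$ dimensions? arXiv:2611.06470, 2026.

\bibitem[Lindsay(1989)]{Lindsay}
B.~Lindsay. Moment matrices: applications in mixtures. \emph{Ann. Statist.}, 17, 1989.

\bibitem[Lindsay and Basak(1993)]{LB}
B.~Lindsay and P.~Basak. Multivariate normal mixtures: a fast consistent method of moments. \emph{J. Amer. Statist. Assoc.}, 88, 1993.

\bibitem[Matou\v{s}ek et~al.(2008)]{MPS}
J.~Matou\v{s}ek, A.~P\v{r}\'{\i}v\v{e}tiv\'y and P.~\v{S}kovro\v{n}. How many points can be reconstructed from $k$ projections? \emph{SIAM J. Discrete Math.}, 22, 2008.

\bibitem[McFadden and Train(2000)]{MT}
D.~McFadden and K.~Train. Mixed MNL models for discrete response. \emph{J. Appl. Econometrics}, 15, 2000.

\bibitem[Scheid et~al.(2026)]{Scheid}
A.~Scheid, J.~Wan, G.~Aridor, N.~Kallus and A.~Bibaut. Semiparametric inference on identification sets in choice modeling. arXiv:2607.21790, 2026.

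\bibitem[Sontag(2002)]{Sontag}
E.~Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.}, 12, 2002.

\bibitem[Tropp(2012)]{Tropp}
J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.

\bibitem[van~den~Dries(1998)]{vdD}
L.~van~den~Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[Wilkie(1996)]{Wilkie}
A.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9, 1996.

\bibitem[Wu and Yang(2020)]{WY}
Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48, 2020.

\end{thebibliography}
\end{document}
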